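\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}\,}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\SL}{{\mathrm{SL}}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
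\newtheorem{defi}[theorem]{Definition}

\begin{document}

\title[Furstenberg Theorem without independence]{Furstenberg Theorem and Anderson Localization without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Furstenberg Theorem for random $\SL(d,\R)$ matrices that need not be independent, stationary, or mixing. We assume that the law of each matrix, conditioned on all the other matrices, stays in a compact set of non-degenerate distributions with a bounded power moment. Then, outside of an exponentially unlikely event, the product grows exponentially and its log-norm is close to a sum of local terms. Under a stronger algebraic non-degeneracy condition, all its singular values separate exponentially. The same method gives Anderson localization and exponential dynamical localization in expectation, at all energies, on the line and on every strip, for any bounded random potential whose variance at each site, conditioned on the values at all the other sites, is bounded away from zero. Conditioning on the past alone suffices neither for the growth nor for the dynamical bound.
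\end{abstract}

\maketitle

\section{Introduction}

Products of random matrices are the basic non-commutative counterpart of sums of random variables. For a stationary sequence of matrices with a finite log-moment, the product has an exponential growth rate by the theorem of Furstenberg and Kesten~\cite{FK}. It is harder to decide whether this rate is positive, since the factors may cancel each other. For i.i.d.\ factors the answer is classical.

\begin{theorem*}[Furstenberg~\cite{Fur}]
Let $A_1,A_2,\dots\in\SL(d,\R)$ be independent, with a common law $\mu$ for which $\log\|A\|$ is integrable. Suppose that the closed group generated by the support of $\mu$ is non-compact and preserves no finite union of proper non-zero subspaces. Then $\frac1n\log\|A_n\cdots A_1\|$ converges almost surely to a positive constant.
\end{theorem*}

Criteria for the Lyapunov exponents to be distinct were found by Guivarc'h and Raugi~\cite{GR} and by Goldsheid and Margulis~\cite{GM}. The i.i.d.\ assumption has been relaxed in two directions. One keeps stationarity and allows dependence. It includes Markov chains~\cite{Vi}, the invariance principle of Ledrappier~\cite{Le}, and cocycles over hyperbolic dynamics~\cite{AV,BGV,BV}. The other direction gives up stationarity. Goldsheid~\cite{Go} proved exponential growth for non-stationary Markov sequences. For independent, non-identically distributed matrices, Gorodetski and Kleptsyn~\cite{GK1} proved a law of large numbers with large deviation estimates; further limit theorems appear in~\cite{GKM2,Ha}.

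Each of these results uses either stationarity or some structure of the dependence, such as the Markov property. Here we show that one local property can replace both: \emph{no factor can be predicted from all the other ones}. In statistical mechanics a property of this kind is known as finite energy~\cite{NS}. It allows correlations that decay slowly, or do not decay at all.

Our main motivation is the one-dimensional Anderson model. For i.i.d.\ potentials with a singular (for instance, Bernoulli) distribution, localization was proved by Carmona, Klein and Martinelli~\cite{CKM} on the line and by Klein, Lacroix and Speis~\cite{KLS} on a strip; see~\cite{GZ,MS} for its dynamical forms. Gorodetski and Kleptsyn~\cite{GK2} showed that on the line it is enough for the values of the potential to be independent and bounded, with variances bounded away from zero. For correlated potentials, the general methods of~\cite{AM,DK} require continuous conditional distributions. Singular correlated potentials have been treated on the line for special stationary processes: subshifts with bounded distortion~\cite{ADZ}, block factors~\cite{DGK}, and Markov chains with a spectral gap~\cite{PS}. Theorem~\ref{t.loc} below shows that independence can be removed from the hypotheses of~\cite{GK2} once the variance is replaced by the conditional variance, and that this is true on every strip.

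\subsection{Furstenberg Theorem for dependent matrices}

Let $d\ge2$, and let $\bK$ be a weakly compact set of probability measures on $\SL(d,\R)$.

\begin{defi}
A finite or infinite random sequence $(A_n)$ is \emph{$\bK$-admissible} if, for every $n$, the conditional law of $A_n$ given $(A_m)_{m\ne n}$ almost surely belongs to~$\bK$.
\end{defi}

Write $T_{(i,j]}=A_j\cdots A_{i+1}$ and $T_n=T_{(0,n]}$. For a block length $k$ put
\[
B_j=T_{((j-1)k,\,jk]},\qquad S_{n,k}=\sum_{1\le j\le n/k}\log\|B_j\|.
\]

\begin{theorem}\label{t.main}
Suppose that $\bK$ satisfies three conditions:
\begin{itemize}
\item \textbf{(finite moment condition)} For some $\gamma,C_0>0$, all $\mu\in\bK$ satisfy $\int\|A\|^\gamma\,d\mu\le C_0$.
\item \textbf{(measures condition)} No $\mu\in\bK$ is concentrated on a set of the form $\{A:A_*\nu=\nu'\}$, where $\nu,\nu'$ are probability measures on $\RP^{d-1}$.
\item \textbf{(hyperplanes condition)} No $\mu\in\bK$ is concentrated on a set of the form $\{A:\langle u,Av\rangle=0\}$, where $u,v\in\R^d\setminus\{0\}$.
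\end{itemize}
Then there are $\lambda,c,C>0$ such that for every $\bK$-admissible sequence, every unit vector $v$ and every $n$,
\begin{equation}\label{e.growth}
\Prob\big(\log|T_nv|\le\lambda n\big)\le Ce^{-cn}.
\end{equation}
Moreover, for every $\eps>0$ and every $k\ge k_0(\bK,\eps)$,
\begin{equation}\label{e.add}
\Prob\big(S_{n,k}-\eps n\le\log|T_nv|\le\log\|T_n\|\le S_{n,k}+\eps n\big)\ge1-C'e^{-c'n},
\end{equation}
where $c',C'>0$ depend only on $\bK$, $\eps$ and $k$.
\end{theorem}

The first two conditions are those of~\cite{GK1}. In our generality $\log\|T_n\|$ need not follow any deterministic sequence: consider a mixture of two i.i.d.\ sequences with different Lyapunov exponents. However, the law of large numbers for the product can fail only if it already fails for the ordinary sums~$S_{n,k}$.

\begin{coro}[Law of Large Numbers]\label{c.lln}
Under the assumptions of Theorem~\ref{t.main}, every infinite $\bK$-admissible sequence almost surely satisfies
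\[
\limsup_{n\to\infty}\frac{\big|\log\|T_n\|-\E\log\|T_n\|\big|}{n}=\lim_{k\to\infty}\limsup_{n\to\infty}\frac{|S_{n,k}-\E S_{n,k}|}{n}.
\]
\end{coro}

\begin{remark}
For $d=2$ the hyperplanes condition is the measures condition applied to Dirac masses. For general $d$, Theorem~\ref{t.main} contains the law of large numbers and the large deviation theorem of~\cite{GK1}, after grouping the matrices into blocks of length $d-1$. Indeed, there the matrices are independent, and no proper non-zero subspace has a deterministic image. The first two conditions pass to convolutions. If $Y_j$ is the span of the support of the law of $T_jv$, then $A_jY_{j-1}\subset Y_j$ almost surely. So $\dim Y_j$ increases at each step until it reaches $d$, and $Y_{d-1}=\R^d$. This is the hyperplanes condition for the blocks. Finally, in that case $S_{n,k}$ is a sum of independent variables with bounded exponential moments.
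\end{remark}

\subsection{Gaps between singular values}

Denote by $s_1(A)\ge\dots\ge s_d(A)$ the singular values of $A$. Our second result is an analog of the Goldsheid--Margulis theorem.

\begin{theorem}\label{t.gaps}
Suppose that $\bK$ satisfies the finite moment condition and the following one:
\begin{itemize}
\item \textbf{(polynomials condition)} No $\mu\in\bK$ is concentrated on the zero set of a non-zero homogeneous polynomial of degree at most $2d-2$ in the matrix entries.
\end{itemize}
Then the assumptions of Theorem~\ref{t.main} hold, and there are $\lambda,c,C>0$ such that for every $\bK$-admissible sequence, every $n$ and every $1\le r<d$,
\begin{equation}\label{e.gaps}
\Prob\big(s_r(T_n)\le e^{\lambda n}s_{r+1}(T_n)\big)\le Ce^{-cn}.
\end{equation}
\end{theorem}

A non-stationary statement of this type for independent matrices was asked for in~\cite[Remark~1.5]{GKM2}; the case of independent absolutely continuous noise is treated in~\cite{AFGQ}. Grouping into blocks extends Theorem~\ref{t.gaps} to small alphabets.

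\begin{coro}\label{c.finite}
Let $\mS\subset\SL(d,\R)$ be a finite set such that $\mS\mS^{-1}$ generates a Zariski dense subgroup, and let $\eta>0$. Then \eqref{e.growth} and \eqref{e.gaps} hold, with constants depending only on $\mS$ and $\eta$, for every $\mS$-valued sequence such that almost surely
\[
\Prob\big(A_n=s\mid (A_m)_{m\ne n}\big)\ge\eta\qquad\text{for all $n$ and all $s\in\mS$.}
\]
\end{coro}

\subsection{Anderson Localization on a strip}

Let $\Gamma$ be a finite simple graph with $W\ge1$ vertices and adjacency matrix $\Delta_\Gamma$. A potential $V:\Z\times\Gamma\to\R$ defines the operator
\[
(H\psi)_n=\psi_{n+1}+\psi_{n-1}+(\Delta_\Gamma+V_n)\psi_n
\]
on $\ell^2(\Z\times\Gamma)$, where $\psi_n=\psi(n,\cdot)$ and $V_n$ is the diagonal matrix with entries $V(n,x)$. The case $W=1$ is the line. Let $\Pi_j$ be the projection onto the column $\{j\}\times\Gamma$, and define the eigenfunction correlator by
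\[
Q(j,j')=\sup\big\{\|\Pi_jf(H)\Pi_{j'}\|:\ f \text{ is Borel},\ |f|\le1\big\}.
\]

The potential does not have to be random in every row. Consider the following move on subsets of $\Gamma$: if a vertex of the subset has exactly one neighbor outside of it, add that neighbor. A set $X\subset\Gamma$ is a \emph{zero forcing set} if such moves lead from $X$ to~$\Gamma$. The main example is $X=\Gamma$. Other examples are an endpoint of a path and a face of a box.

\begin{theorem}[Localization without independence]\label{t.loc}
Let $X\subset\Gamma$ be a zero forcing set, and let $M,\sigma>0$. Let $V$ be any random potential such that almost surely:
\begin{itemize}
\item \textbf{(boundedness condition)} $|V(n,x)|\le M$ for all $(n,x)\in\Z\times\Gamma$;
\item \textbf{(variance condition)} for all $(n,x)\in\Z\times X$,
\[
\Var\big(V(n,x)\ \big|\ V(m,y),\ (m,y)\ne(n,x)\big)\ge\sigma^2.
\]
\end{itemize}
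Then there are $c,C>0$, depending only on $\Gamma,X,M,\sigma$, such that for all $j,j'\in\Z$,
\begin{equation}\label{e.edl}
\E\sup_{t\in\R}\|\Pi_je^{-itH}\Pi_{j'}\|\le\E Q(j,j')\le Ce^{-c|j-j'|}.
\end{equation}
Almost surely the spectrum of $H$ is pure point and all the eigenfunctions decay exponentially.
\end{theorem}

\begin{remark}
Take any Gibbs state, at any positive temperature, of an Ising model on $\Z^D$ with uniformly absolutely summable couplings and a bounded external field. Given all the other spins, each spin takes both values with probabilities bounded away from zero. So the theorem applies, on a line or a strip in $\Z^D$, to any non-zero multiple of the spin configuration plus any bounded deterministic background. This covers the critical planar Ising model and long-range chains with coexisting phases. On the other hand, the theorem does not contain the results of~\cite{ADZ,DGK,PS}, where a value of the potential may be determined by the other values.
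\end{remark}

The proof rests on two estimates for the transfer matrices
\begin{equation}\label{e.transfer}
A_n=\begin{pmatrix}E-\Delta_\Gamma-V_n&-\Id\\ \Id&0\end{pmatrix},
\end{equation}
which send $(\psi_n,\psi_{n-1})$ to $(\psi_{n+1},\psi_n)$ for a solution of $H\psi=E\psi$. They preserve the symplectic form $\omega((p,q),(p',q'))=\langle p,q'\rangle-\langle q,p'\rangle$ on $\R^{2W}$. For Lagrangian subspaces $\Lambda,\Lambda'$ put
\[
\mm(A,\Lambda)=\min_{y\in\Lambda,\,|y|=1}|Ay|,\qquad
\alpha(\Lambda,\Lambda')=\min_{y\in\Lambda,\,|y|=1}\dist(y,\Lambda').
\]

\begin{theorem}[Expansion and Avoidance]\label{t.lagr}
Under the assumptions of Theorem~\ref{t.loc}, for every $E_0>0$ there are $\lambda,\beta,c,C>0$, depending only on $\Gamma,X,M,\sigma,E_0$, such that for all $|E|\le E_0$, $n\ge1$, $\rho>0$ and all Lagrangian subspaces $\Lambda,\Lambda'$,
\begin{align}
\Prob\big(\mm(T_n,\Lambda)\le e^{\lambda n}\big)&\le Ce^{-cn},\label{e.expand}\\
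\Prob\big(\alpha(T_n\Lambda,\Lambda')<\rho\big)&\le C(\rho^\beta+e^{-cn}).\label{e.avoid}
\end{align}
\end{theorem}

Estimate~\eqref{e.avoid} plays the role that the Atoms Dissolving Theorem of~\cite{GK1} and the H\"older bounds of~\cite{GKM1} play for independent matrices.

\subsection{Sketch of the proof and structure of the paper}

In Section~\ref{s.models} we look at a long admissible sequence, together with the orbit of a line or a subspace, from a uniformly chosen moment of time. In the limit we get a stationary process, as in the argument of Furstenberg and Kifer~\cite{FKi}. Admissibility survives this limit, and it also survives conditioning on everything outside of a block. The first fact turns qualitative statements about stationary processes into uniform bounds in expectation for one block. The second allows us to add up these bounds over consecutive blocks, as in~\cite{GK1}, with a martingale inequality in place of independence. The constants come from compactness and are not explicit.

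In the stationary limit the past determines the fast Oseledets flag and the future determines the slow one. By Ledrappier's theorem, each of them also determines a measure on the projectivization of every successive quotient of its flag. A single matrix between the past and the future has to match these data, although it is still random when both are known. In Section~\ref{s.LD} this gives Theorems~\ref{t.main} and~\ref{t.gaps}. For a stationary admissible sequence, positivity of the exponent is thus a direct consequence of~\cite{Le}. What we add is the uniform control of finite non-stationary products.

Section~\ref{s.strip} contains the proof of Theorem~\ref{t.lagr}. The conditional law of a block need not dominate any product measure, so we do not work with the Zariski closure of a generated group. Instead we resample one site, and show that this acts on the Oseledets space of the zero exponent by a transvection that preserves Ledrappier's measure. That rules out the zero exponent. To get~\eqref{e.avoid} we use two martingales, running in opposite directions of time.

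In Section~\ref{s.loc} we derive Theorem~\ref{t.loc}. The derivation uses only lower bounds on growth, and no concentration of $\log\|T_n\|$. Appendix~\ref{a.one} shows that the conditioning has to be two-sided.

\section{Stationary models}\label{s.models}

\subsection{Admissibility and conditioning}

We treat two settings at once. In both, the matrices take values in a closed subset $\mA$ of a closed group $G\subset\SL(d,\R)$. We are given a countable family of \emph{tests} $(f,\pi)$, where $f:\mA\to\R$ is bounded and continuous and $\pi$ is a continuous map from $\mA$ to a Euclidean space. A sequence indexed by an interval of $\Z$ is \emph{admissible} if for all $n$ and all tests, almost surely,
\begin{equation}\label{e.test}
\E\big(f(A_n)\mid\pi(A_n),(A_m)_{m\ne n}\big)\le0.
\end{equation}

\emph{The matrix setting.} Here $\mA=G=\SL(d,\R)$ and $\bK$ satisfies the finite moment condition. We replace $\bK$ by the set of barycenters of probability measures on $\bK$, which is compact and convex. This preserves each of the four conditions from the introduction, since a mixture is concentrated on a set only if almost all of its components are. By the Hahn--Banach theorem and the Lindel\"of property, $\bK$ is now defined by countably many inequalities $\int f\,d\mu\le0$ with bounded continuous~$f$. These functions, with constant $\pi$, are the tests.

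\emph{The strip setting.} Here $d=2W$, $G$ is the symplectic group, and $\mA$ is the set of matrices~\eqref{e.transfer} with $E=0$ and $|V(n,x)|\le M$. The matrix $A_n$ determines $V_n$. The tests are
\[
f(A_n)=\sigma^2-(V(n,x)-t)^2,\qquad\pi(A_n)=(V(n,y))_{y\ne x},\qquad x\in X,\ t\in\mathbb Q,
\]
and~\eqref{e.test} is the variance condition.

In both settings, successive conditioning shows that for some $\gamma,C_0>0$ all admissible sequences satisfy
\begin{equation}\label{e.moment}
\E\|T_{(i,j]}\|^\gamma\le C_0^{\,j-i}.
\end{equation}
We will also use that $\|A\|\ge1$ and $\|A^{-1}\|\le\|A\|^{d-1}$ on $\SL(d,\R)$.

\begin{lemma}\label{l.cond}
Let $J\subset\Z$ be a finite interval.
\begin{enumerate}
\item The admissible laws on $\mA^J$ form a weakly compact set.
\item Let $\mH$ be a $\sigma$-algebra such that $\E(f(A_n)\mid\pi(A_n),(A_m)_{m\in J\setminus\{n\}},\mH)\le0$ for all tests and all $n\in J$. Then the conditional law of $(A_n)_{n\in J}$ given $\mH$ is almost surely admissible. In particular, this holds for an admissible sequence if $\mH$ is generated by any set of matrices with indices outside of~$J$.
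\end{enumerate}
\end{lemma}

\begin{proof}
A law on $\mA^J$ is admissible if and only if
\[
\E\big[f(A_n)\,g\big(\pi(A_n),(A_m)_{m\in J\setminus\{n\}}\big)\big]\le0
\]
for all $n\in J$, all tests, and all continuous compactly supported $g\ge0$. A countable uniformly dense family of functions $g$ suffices. Each of these inequalities is preserved by weak limits, and~\eqref{e.moment} gives tightness. This proves~(1). In~(2), each of the countably many inequalities holds conditionally on $\mH$, by the tower property.
\end{proof}

We call an event depending on $n$ \emph{exponentially unlikely} if its probability is at most $Ce^{-cn}$, where $c,C>0$ do not depend on $n$, on the admissible sequence, or on the initial points and subspaces involved. We will need the following standard martingale bound.

\begin{lemma}\label{l.mart}
Let $(\xi_j)$ be adapted to a filtration $(\mH_j)$. Assume that $\E(\xi_j\mid\mH_{j-1})\ge b$ and $\E(e^{\gamma'|\xi_j|}\mid\mH_{j-1})\le C'$, where $\gamma'>0$. Then for every $\eta>0$ there is $c=c(\gamma',C',\eta)>0$ such that $\Prob(\xi_1+\dots+\xi_m\le(b-\eta)m)\le e^{-cm}$ for all~$m$.
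\end{lemma}

\begin{proof}
We have $e^{-t\xi}\le1-t\xi+t^2\xi^2e^{t|\xi|}$. Hence, for a small $t=t(\gamma',C',\eta)>0$,
\[
\E(e^{-t\xi_j}\mid\mH_{j-1})\le1-tb+t\eta/2\le e^{-t(b-\eta/2)}.
\]
Iterating and applying the Markov inequality gives the claim with $c=t\eta/2$.
\end{proof}

\subsection{From stationary processes to large deviations}

Let $G$ act continuously on a compact metric space $Z$. For a process $(A_n,z_n)_{n\in\Z}$ in $\mA\times Z$, define its past and its future by
\[
\mP_n=\sigma(A_m,z_m:\ m\le n),\qquad\mF_n=\sigma(A_m:\ m>n).
\]

\begin{defi}
A \emph{stationary model} is an ergodic stationary process $(A_n,z_n)_{n\in\Z}$ such that $z_n=A_nz_{n-1}$ and, for all tests,
\begin{equation}\label{e.model}
\E\big(f(A_n)\mid\pi(A_n),\mP_{n-1},\mF_n\big)\le0.
\end{equation}
\end{defi}

The matrices of a stationary model form an admissible sequence. In the matrix setting, \eqref{e.model} says that the conditional law of $A_1$ given $\mP_0\vee\mF_1$ belongs to~$\bK$.

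\begin{prop}\label{p.transfer}
Let $\varphi:G\times Z\to\R$ be a continuous function such that
\[
\varphi(BA,z)\ge\varphi(B,Az)+\varphi(A,z),\qquad|\varphi(A,z)|\le C_\varphi\log\|A\|.
\]
Let $a\in\R$, and suppose that in every stationary model $\lim_k\frac1k\varphi(T_k,z_0)>a$ almost surely. Then there are $a'>a$ and $k_0$ such that for each $k\ge k_0$ the events
\[
\sum_{1\le j\le n/k}\varphi(B_j,T_{(j-1)k}z)\le a'n\qquad\text{and}\qquad\varphi(T_n,z)\le a'n
\]
are exponentially unlikely, uniformly in $z\in Z$.
\end{prop}

The limit in the assumption exists by Kingman's theorem.

\begin{proof}
Let $b=\liminf_n\frac1n\inf\E\varphi(T_n,z)$, where the infimum is over admissible sequences of length $n$ and points $z\in Z$. It is finite by~\eqref{e.moment}. We first show that $b>a$.

Choose lengths $n_i\to\infty$, admissible sequences and points that realize $b$. For each $i$ put $z_m=T_mz$, and extend $(A_m,z_m)_{1\le m\le n_i}$ to all $m\in\Z$ by a fixed element of $\mA\times Z$. Let $P_i$ be the average of the laws of the shifts of this process by $1,\dots,n_i$. By~\eqref{e.moment} these laws are tight. Passing to a subsequence, we may assume that they converge to a law $P_\infty$. It is shift-invariant, and $z_m=A_mz_{m-1}$ holds $P_\infty$-almost surely.

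Let $g\ge0$ be a bounded continuous function of $\pi(A_1)$, of finitely many pairs $(A_m,z_m)$ with $m\le0$, and of finitely many $A_m$ with $m\ge2$. Before the limit, $z_m$ is a function of the matrices with indices at most $m$. So by~\eqref{e.test} the expectation of $f(A_1)g$ is non-positive for all the shifts, except for a bounded number of them near the two ends. Hence $P_\infty$ satisfies~\eqref{e.model}. By the ergodic theorem for the inverse shift, the invariant $\sigma$-algebra is contained in $\mP_0$ modulo null sets. As in Lemma~\ref{l.cond}, it follows that almost every ergodic component of $P_\infty$ satisfies~\eqref{e.model}, and so is a stationary model.

By the assumption and the $L^1$ convergence in Kingman's theorem, we can fix $\ell$ with $\int\varphi(T_\ell,z_0)\,dP_\infty>a\ell$. There are $\ell$ ways to cut $(0,n]$ into intervals of length $\ell$ and two shorter, possibly empty, end intervals. Applying superadditivity to each of them and adding up, we get
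\[
\ell\,\E\varphi(T_n,z)\ge\sum_{j=0}^{n-\ell}\E\varphi(T_{(j,j+\ell]},z_j)-C(\ell).
\]
The variables on the right are uniformly integrable by~\eqref{e.moment}. Dividing by $n=n_i$ and passing to the limit gives $\ell b\ge\int\varphi(T_\ell,z_0)\,dP_\infty>a\ell$.

Now let $\eta=(b-a)/5$. For all large $k$, every admissible sequence and every $z$ satisfy $\E\varphi(T_k,z)\ge(b-\eta)k$. By Lemma~\ref{l.cond}, the variable $\xi_j=\varphi(B_j,T_{(j-1)k}z)$ has conditional expectation at least $(b-\eta)k$ given $A_1,\dots,A_{(j-1)k}$. By~\eqref{e.moment} it also has a bounded conditional exponential moment. Lemma~\ref{l.mart} shows that the event $\sum_{j\le n/k}\xi_j\le(b-3\eta)n$ is exponentially unlikely.

The product $\widetilde B$ of the last $n-k\lfloor n/k\rfloor$ matrices satisfies, for every $\theta>0$,
\begin{equation}\label{e.rest}
\Prob(\log\|\widetilde B\|>\theta n)\le C_0^ke^{-\gamma\theta n}.
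\end{equation}
Since $\varphi(T_n,z)\ge\sum_{j\le n/k}\xi_j-C_\varphi\log\|\widetilde B\|$, the proposition holds with $a'=b-4\eta$.
\end{proof}

\subsection{What the past and the future determine}

Fix a stationary model. By the Oseledets theorem (see~\cite{Ar}) there are finitely many Lyapunov exponents $a$ and splittings $\R^d=\bigoplus_aU_n^a$ with $A_nU_{n-1}^a=U_n^a$. The non-zero vectors of $U^a_0$ are exactly those for which $\frac1n\log|T_nv|\to a$ as $n\to\pm\infty$; here $T_{-n}=T_{(-n,0]}^{-1}$. We write $U_n^{\le a}$, $U_n^{<a}$, $U_n^{\ge a}$, $U_n^{>a}$ for the corresponding sums. The first two are defined by forward growth rates, so they are functions of $(A_m)_{m>n}$. The last two are defined by backward growth rates, so they are functions of $(A_m)_{m\le n}$.

If $Z$ consists of subspaces of $\R^d$, the Oseledets theorem also applies to the restrictions $A_n:z_{n-1}\to z_n$. Therefore
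\begin{equation}\label{e.adapted}
z_n=\bigoplus\nolimits_a(z_n\cap U_n^a),
\end{equation}
and the dimensions of the summands are non-random.

We use the invariance principle in the following form.

\begin{theorem*}[Ledrappier~{\cite[Theorem~1]{Le}}; see also~\cite{AV}]
Let $(A_n)_{n\in\Z}$ be an ergodic stationary process. Let $C_n=C(A_n,A_{n+1},\dots)$ be invertible $r\times r$ matrices with $\log^+\|C_n^{\pm1}\|$ integrable, such that all the Lyapunov exponents of $C_n\cdots C_1$ coincide. Let $\nu_n=\nu((A_{n+m})_{m\in\Z})$ be probability measures on $\RP^{r-1}$ with $(C_n)_*\nu_{n-1}=\nu_n$. Then $\nu_0$ is almost surely equal to a function of $A_1,A_2,\dots$
\end{theorem*}

\begin{lemma}\label{l.measure}
For every Lyapunov exponent $a$ there are probability measures $\nu_n=\nu((A_{n+m})_{m\in\Z})$ on the projectivizations of $U_n^a$ such that $(A_n)_*\nu_{n-1}=\nu_n$ and:
\begin{itemize}
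\item the image of $\nu_n$ under the isomorphism $U_n^a\to U_n^{\le a}/U_n^{<a}$ is a function of $(A_m)_{m>n}$;
\item the image of $\nu_n$ under the isomorphism $U_n^a\to U_n^{\ge a}/U_n^{>a}$ is a function of $(A_m)_{m\le n}$.
\end{itemize}
\end{lemma}

\begin{proof}
An equivariant family $\nu_n$ exists because the fibers are compact~\cite[Section~1.5]{Ar}. Choose an orthonormal basis of $U_n^{\le a}/U_n^{<a}$ as a Borel function of the two subspaces. In these bases the map $C_n$ induced by $A_n$ is a function of $A_n,A_{n+1},\dots$ It satisfies $\|C_n^{\pm1}\|\le\|A_n^{\pm1}\|$, and its only Lyapunov exponent is $a$. Ledrappier's theorem gives the first claim. The second is the same statement for the inverse matrices in reversed time.
\end{proof}

\section{Large Deviations: norms and singular values}\label{s.LD}

In this section we work in the matrix setting. For a stationary model, $\lambda_1\ge\dots\ge\lambda_d$ are its Lyapunov exponents counted with multiplicity, and $\mu\in\bK$ is the conditional law of $A_1$ given $\mP_0\vee\mF_1$.

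\begin{proof}[Proof of Theorem~\ref{t.main}]
Consider a stationary model with $Z=\RP^{d-1}$. If $\lambda_1=0$, then all the exponents vanish, since their sum is zero. Lemma~\ref{l.measure} then gives a $\mP_0$-measurable $\nu_0$ and an $\mF_1$-measurable $\nu_1$ with $(A_1)_*\nu_0=\nu_1$. So $\mu$ violates the measures condition. Hence $\lambda_1>0$.

By~\eqref{e.adapted}, the line $z_0$ lies in $U_0^a$ for some exponent $a$. If $a<\lambda_1$, then $A_1$ sends the $\mP_0$-measurable line $z_0$ into the $\mF_1$-measurable proper subspace $U_1^{<\lambda_1}$. So $\mu$ violates the hyperplanes condition. Hence $z_0\subset U_0^{\lambda_1}$.

Let $v$ denote a unit vector on the line $z$. Proposition~\ref{p.transfer} with $\varphi(A,z)=\log|Av|$ and $a=0$ gives~\eqref{e.growth}. Next take $\varphi(A,z)=\log|Av|-\log\|A\|$. Its growth rate is zero in every stationary model, so the proposition applies with $a=-\eps/2$. With $m=\lfloor n/k\rfloor$, the sum over the blocks equals $\log|T_{km}v|-S_{n,k}$. Thus, outside of an exponentially unlikely event,
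\[
S_{n,k}-\eps n/2\le\log|T_{km}v|\le\log\|T_{km}\|\le S_{n,k}.
\]
Replacing $T_{km}$ by $T_n=\widetilde BT_{km}$ changes both logarithms by at most $(d-1)\log\|\widetilde B\|$. Together with~\eqref{e.rest}, this proves~\eqref{e.add}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.lln}]
Let $k\ge k_0(\bK,\eps)$. By~\eqref{e.add} and the Borel--Cantelli lemma, the upper limit of $\frac1n|\log\|T_n\|-S_{n,k}|$ is almost surely at most $\eps$. These variables are bounded in $L^2$ by~\eqref{e.moment}, so the upper limit of their expectations is also at most~$\eps$. Hence the two upper limits in the corollary differ by at most $2\eps$.
\end{proof}

The next lemma is a consequence of Furstenberg's description of the stabilizer of a measure; we include the argument.

\begin{lemma}\label{l.quadric}
Let $\nu,\nu'$ be probability measures on $\RP^{r-1}$, $r\ge2$. There is a non-zero quadratic form on the space of $r\times r$ matrices that vanishes at every invertible $h$ with $h_*\nu=\nu'$.
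\end{lemma}

\begin{proof}
If there is such a matrix $h_0$, the substitution $h\mapsto h_0^{-1}h$ reduces the claim to the case $\nu'=\nu$. By homogeneity it is enough to consider the closed group of matrices with $|\det h|=1$ that preserve $\nu$. If this group is compact, it preserves an inner product. Then we take the inner product of $he_1$ and $he_2$, where $e_1,e_2$ are non-zero orthogonal vectors.

Otherwise the group contains a sequence $h_i$ such that $h_i/\|h_i\|$ converges to a singular matrix $h_\infty$, and $h_i(\ker h_\infty)$ converges to a proper subspace $Y$. Split $\nu$ into its parts on and off $\ker h_\infty$, and pass to the limit in $(h_i)_*\nu=\nu$. We see that $\nu$ is supported on the union of $Y$ and the image of $h_\infty$. Let $u_1,u_2\ne0$ be orthogonal to these two subspaces respectively, and let $v$ span a line from the support of $\nu$. The group preserves that support, so the form $\langle u_1,hv\rangle\langle u_2,hv\rangle$ vanishes on it.
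\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.gaps}]
The hyperplanes condition is the case of degree one, and the measures condition follows from Lemma~\ref{l.quadric}.

We claim that in a stationary model all the exponents are simple. Suppose that $\dim U_0^a=r\ge2$, and let $p=\dim U_0^{>a}\le d-2$. Condition on $\mP_0\vee\mF_1$. Choose a basis $g_1,\dots,g_{p+r}$ of $U_0^{\ge a}$ whose first $p$ vectors span $U_0^{>a}$. Choose linear forms $f_1,\dots,f_{p+r}$ with common kernel $U_1^{<a}$, such that the first $p$ of them have common kernel $U_1^{\le a}$. These choices identify both $U_0^{\ge a}/U_0^{>a}$ and $U_1^{\le a}/U_1^{<a}$ with $\R^r$. By Lemma~\ref{l.measure}, the images $\nu$ of $\nu_0$ and $\nu'$ of $\nu_1$ in these quotients are fixed by the conditioning. For any $d\times d$ matrix $A$ write
\[
\big(f_i(Ag_j)\big)_{i,j}=\begin{pmatrix}N_{11}&N_{12}\\N_{21}&N_{22}\end{pmatrix},\qquad
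\Theta(A)=\det N_{11}\cdot\big(N_{22}-N_{21}N_{11}^{-1}N_{12}\big),
\]
where $N_{11}$ has size $p\times p$ (for $p=0$ put $\Theta=N_{22}$). The entries of $\Theta$ are homogeneous polynomials of degree $p+1$ in $A$, and every $r\times r$ matrix is a value of~$\Theta$.

For $A=A_1$ the block $N_{11}$ is invertible, since $U_1^{>a}\cap U_1^{\le a}=0$. A vector of $U_0^{\ge a}$ with coordinates $(x,y)\in\R^p\times\R^r$ belongs to $U_0^a$ exactly when $N_{11}x+N_{12}y=0$. Its image in $U_1^{\le a}/U_1^{<a}$ is then $N_{21}x+N_{22}y$. So, up to a non-zero factor, $\Theta(A_1)$ is the matrix of $A_1:U_0^a\to U_1^a$. It follows that for $\mu$-almost every $A$ the matrix $\Theta(A)$ is invertible and sends $\nu$ to $\nu'$. Composing the form from Lemma~\ref{l.quadric} with $\Theta$, we get a non-zero homogeneous polynomial of degree $2p+2\le2d-2$ that vanishes $\mu$-almost everywhere. This contradiction proves the claim.

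Now fix $1\le r<d$, and let $Z$ be the Grassmannian of $r$-dimensional subspaces. In a stationary model, by~\eqref{e.adapted}, either $z_0=U_0^{\ge\lambda_r}$, or $A_1z_0$ almost surely intersects $U_1^{<\lambda_r}$ non-trivially. In the second case $\mu$ is concentrated on the zero set of a determinant of degree $r$, which is excluded. So the function
\[
\varphi(A,z)=2\log|\det(A|_z)|-\log\|\wedge^{r-1}A\|-\log\|\wedge^{r+1}A\|
\]
has growth rate $\lambda_r-\lambda_{r+1}>0$ in every stationary model. Here $|\det(A|_z)|$ is the factor by which $A$ expands volume on $z$. This function is superadditive, and $\varphi(A,z)\le\log(s_r(A)/s_{r+1}(A))$. Proposition~\ref{p.transfer} with $a=0$ gives~\eqref{e.gaps}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.finite}]
Fix a degree, and let $I_k$ be the space of homogeneous polynomials of this degree that vanish on the set $\mS^k$ of products of length $k$. For every $s\in\mS$, the map $P\mapsto P(s\,\cdot)$ embeds $I_{k+1}$ into $I_k$. For large $k$ the dimensions stabilize, and these maps are bijective. Then $I_{k+1}$ is invariant under left translations by $\mS\mS^{-1}$, and so by all of $\SL(d,\R)$. Its elements therefore vanish on $\SL(d,\R)$, and by homogeneity $I_{k+1}=0$.

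Choose $k$ such that $I_k=0$ in all degrees up to $2d-2$. Given the matrices outside of a block of length $k$, each word in the block has probability at least $\eta^k$. So the sequence $(B_j)$ is admissible for the compact set of measures on $\mS^k$ with all weights at least $\eta^k$. Theorem~\ref{t.gaps} applies to it, and the last incomplete block is bounded.
\end{proof}

\section{Transfer matrices}\label{s.strip}

Here we prove Theorem~\ref{t.lagr}. Replacing $V$ by $V-E$ and $M$ by $M+E_0$, we may assume that $E=0$, so we are in the strip setting. We prove~\eqref{e.expand} and~\eqref{e.avoid} for all admissible sequences of length $n$. By Lemma~\ref{l.cond} they then hold on any interval, conditionally on any set of columns outside of it.

The isometry $(p,q)\mapsto(q,p)$ conjugates $A_n$ to $A_n^{-1}$ and sends Lagrangian subspaces to Lagrangian subspaces. Also, reversing a sequence preserves admissibility. So each of the two estimates, once proved, holds for $T_n^{-1}$ as well. We fix $D>1$ such that $\|A^{\pm1}\|\le D$ on $\mA$.

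The number $\alpha(\Lambda,\Lambda')$ is the sine of the smallest principal angle between the subspaces. It is symmetric, and it is $1$-Lipschitz in each argument for the metric $\varrho$ given by the norm of the difference of the orthogonal projections. Clearly,
\begin{equation}\label{e.distort}
\alpha(B\Lambda,B\Lambda')\ge\frac{\alpha(\Lambda,\Lambda')}{\|B\|\,\|B^{-1}\|}.
\end{equation}
For a Lagrangian $\Lambda'$, the distance $\dist(y,\Lambda')$ is the maximum of $|\omega(y,y')|$ over unit vectors $y'\in\Lambda'$. So $\varrho(\Lambda,\Lambda')$ is the maximum of $|\omega(y,y')|$ over unit vectors $y\in\Lambda$, $y'\in\Lambda'$. For a symplectic $B$ this gives
\begin{equation}\label{e.sync}
\varrho(B\Lambda,B\Lambda')\le\frac1{\mm(B,\Lambda)\,\mm(B,\Lambda')}.
\end{equation}

\subsection{Transversality with positive probability}

\begin{lemma}\label{l.uc}
Let $\psi$ solve the equation $H\psi=0$ in the columns $1,\dots,2W$, with a possibly complex potential. If $\psi$ vanishes on $[1,2W]\times X$, then $\psi_W=\psi_{W+1}=0$.
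\end{lemma}

\begin{proof}
Let $X=X_0\subset\dots\subset X_s=\Gamma$ be obtained by successive moves, so that $s\le W-1$. Suppose that $\psi$ vanishes on $[1+i,2W-i]\times X_i$. Let $X_{i+1}=X_i\cup\{y\}$, where $y$ is the only neighbor of $x\in X_i$ outside of $X_i$. For $2+i\le n\le2W-i-1$, the equation at $(n,x)$ reads $\psi(n,y)=0$. The lemma follows by induction.
\end{proof}

\begin{lemma}\label{l.trans}
There is $\delta>0$ such that $\Prob(\alpha(T_{2W}\Lambda,\Lambda')\ge\delta)\ge\delta$ for all admissible sequences of length $2W$ and all Lagrangian $\Lambda,\Lambda'$.
\end{lemma}

\begin{proof}
The expectation of $\alpha(T_{2W}\Lambda,\Lambda')\in[0,1]$ is a continuous function of the law and the two subspaces, and these range over a compact set. So it is enough to show that this expectation is positive.

Fix bases of $\Lambda$ and $\Lambda'$. Let $P$ be the determinant formed by the image of the first basis under $T_{2W}$ and by the second basis. It vanishes exactly when $\alpha=0$. We regard $P$ as a polynomial in the values $\xi_1,\dots,\xi_N$ of $V$ on $[1,2W]\times X$, with coefficients that depend on the remaining values of $V$. Changing one $\xi_i$ by $t$ changes $T_{2W}$ by $t$ times a fixed matrix of rank one. So $P$ is affine in each variable.

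This polynomial is non-zero, whatever the remaining real values of $V$ are. Indeed, put $\xi_1=\dots=\xi_N=\sqrt{-1}$. If $P=0$ at this point, there is a non-zero complex solution with $(\psi_1,\psi_0)$ and $(\psi_{2W+1},\psi_{2W})$ in the complexifications of $\Lambda$ and $\Lambda'$. As these subspaces are Lagrangian, the Hermitian products $\langle\psi_1,\psi_0\rangle$ and $\langle\psi_{2W+1},\psi_{2W}\rangle$ are real. Multiply the equation by $\overline\psi$, sum over the columns $1,\dots,2W$, and take the imaginary part. We get that $\psi$ vanishes on $[1,2W]\times X$. By Lemma~\ref{l.uc} the solution is zero, a contradiction.

Suppose now that $P=0$ almost surely, and write $P=\xi_NP_1+P_0$. The conditional variance of $P$, given all the values of $V$ except $\xi_N$, is at least $\sigma^2P_1^2$. Hence $P_1=0$ and $P_0=0$ almost surely. Repeating this with $\xi_{N-1},\dots,\xi_1$, we find that almost surely all the coefficients of $P$ vanish. We have just seen that this is impossible.
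\end{proof}

\subsection{Expansion of Lagrangian subspaces}

Let $Z$ be the Lagrangian Grassmannian.

\begin{prop}\label{p.zero}
Zero is not a Lyapunov exponent of any stationary model.
\end{prop}

\begin{proof}
Suppose that it is, and let $\nu_n$ be the measures given by Lemma~\ref{l.measure} for $a=0$. Write $U^+=U_1^{>0}$, $U^0=U_1^0$, $U^-=U_1^{<0}$. The space $U^0$ is $\omega$-orthogonal to $U^\pm$: the form is preserved, while the product of the lengths of the two vectors tends to zero in one of the directions of time.

Fix $x\in X$, and let $e=(e_x,0)\in\R^{2W}$, so that $\omega(e,(p,q))=q_x$. We claim that almost surely
\begin{equation}\label{e.vanish}
\omega(e,y)=0\quad\text{for $\nu_1$-almost every line }\R y.
\end{equation}

Let $\widehat V$ be obtained from $V$ by replacing $V(1,x)$ with a conditionally independent copy, given all the other values of the potential. Then $\widehat V$ has the same law as $V$. We mark the objects associated with it by a hat. With $t=V(1,x)-\widehat V(1,x)$ we have
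\[
\widehat A_1=\tau A_1,\qquad\text{where}\quad\tau y=y+t\,\omega(e,y)\,e.
\]
By the variance condition, $\Prob(t\ne0\mid V)>0$ almost surely. Since~\eqref{e.vanish} is a property of $V$ alone, it suffices to prove it almost surely on the event $t\ne0$.

The two potentials agree in the columns $n\le0$. So both $U^0$ and $\tau^{-1}\widehat U^0=A_1\widehat U_0^0$ are complements of $U^+$ in $U^+\oplus U^0$. By Lemma~\ref{l.measure}, the measures $\nu_1$ and $\tau^{-1}_*\widehat\nu_1=(A_1)_*\widehat\nu_0$ have the same image modulo $U^+$. Thus for each $y\in U^0$ there is a unique $g\in U^+$ with $\widehat y=\tau(y+g)\in\widehat U^0$, and the linear isomorphism $y\mapsto\widehat y$ sends $\nu_1$ to~$\widehat\nu_1$.

The potentials also agree in the columns $n\ge2$. So $\widehat U^0$ is a complement of $U^-$ in $U^0\oplus U^-$. Again by Lemma~\ref{l.measure}, the projection $\widehat U^0\to U^0$ along $U^-$ sends $\widehat\nu_1$ to $\nu_1$. The composition $\Phi:U^0\to U^0$ of the two maps therefore preserves~$\nu_1$.

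Let us compute $\Phi$. Decompose $e=e^++e^0+e^-$ according to the splitting. We have $\widehat y=y+g+se$, where $s=t\,\omega(e,y+g)$. The $U^+$-component of $\widehat y$ vanishes, so $g=-se^+$. Hence
\[
\Phi y=y+se^0,\qquad s\,\big(1+t\,\omega(e,e^+)\big)=t\,\omega(e,y).
\]
On $U^0$ we have $\omega(e,\cdot)=\omega(e^0,\cdot)$. If this form is zero, then~\eqref{e.vanish} holds. Otherwise $e^0\ne0$ and $1+t\,\omega(e,e^+)\ne0$, so $\Phi y=y+t'\omega(e,y)e^0$ with $t'\ne0$. Since $\omega(e,e^0)=0$,
\[
\Phi^ky=y+kt'\omega(e,y)\,e^0.
\]
So the orbit of any line $\R y$ with $\omega(e,y)\ne0$ converges to the different line $\R e^0$. By the Poincar\'e recurrence theorem such lines have zero $\nu_1$-measure. This proves~\eqref{e.vanish}.

By stationarity, \eqref{e.vanish} holds for all the measures $\nu_n$ and all $x\in X$. Since $\nu_n=(T_n)_*\nu_0$, the solution with initial data on a $\nu_0$-typical line vanishes on $\Z\times X$. By Lemma~\ref{l.uc} it is the zero solution, which is absurd.
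\end{proof}

\begin{proof}[Proof of~\eqref{e.expand}]
Consider a stationary model. By Proposition~\ref{p.zero}, the isotropic subspaces $U_n^{>0}$ and $U_n^{<0}$ are complementary, and hence Lagrangian. Condition on $\mP_0\vee\mF_{2W}$. This fixes $z_0$ and $U_{2W}^{<0}$, and by~\eqref{e.model} and Lemma~\ref{l.cond} the conditional law of $(A_1,\dots,A_{2W})$ is admissible. By Lemma~\ref{l.trans}, $z_{2W}\cap U_{2W}^{<0}=0$ with positive probability. The dimensions in~\eqref{e.adapted} are non-random, so $z_0=U_0^{>0}$ almost surely. Hence $\frac1k\log\mm(T_k,z_0)$ converges to the smallest positive Lyapunov exponent. It remains to apply Proposition~\ref{p.transfer} to the superadditive function $\varphi=\log\mm$, with $a=0$.
\end{proof}

\subsection{A Lagrangian subspace avoids another one}

\begin{proof}[Proof of~\eqref{e.avoid}]
Let $\delta$ be given by Lemma~\ref{l.trans}. We first show that the event
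\begin{equation}\label{e.crude}
\alpha(T_n\Lambda,\Lambda')<\tfrac\delta2D^{-2n}
\end{equation}
is exponentially unlikely. Move $\Lambda$ forward and $\Lambda'$ backward: put $\Lambda_j=T_j\Lambda$ and $\Lambda_j'=T_{(j,n]}^{-1}\Lambda'$. By~\eqref{e.distort}, it is enough to find one $j$ with $\alpha(\Lambda_j,\Lambda_j')\ge\delta/2$.

Let $k$ be large, and put $\ell=2k+2W$, $m=\lfloor n/\ell\rfloor$. For $1\le i\le m$, split the interval $((i-1)\ell,i\ell]$ at the point $j_i=i\ell-k$. Fix any Lagrangian subspace $\Lambda_*$, and define local substitutes for $\Lambda_{j_i}$ and $\Lambda'_{j_i}$ by
\[
Y_i=T_{((i-1)\ell,\,j_i]}\Lambda_*,\qquad Y_i'=T_{(j_i,\,i\ell]}^{-1}\Lambda_*.
\]
Consider the events
\[
\Omega_i=\{\alpha(Y_i,Y_i')\ge\delta\},\quad
\Omega_i^-=\{\varrho(Y_i,\Lambda_{j_i})>\tfrac\delta4\},\quad
\Omega_i^+=\{\varrho(Y_i',\Lambda'_{j_i})>\tfrac\delta4\}.
\]

The events $\Omega_i$ and $\Omega_i^-$ depend only on the columns up to $i\ell$. Condition on the columns up to $(i-1)\ell$. Then $\Omega_i$ has probability at least $\delta$, by Lemma~\ref{l.trans} applied on $(j_i-2W,j_i]$ conditionally on all the other columns. If $k$ is large enough, $\Omega_i^-$ has probability at most $\delta/4$, by~\eqref{e.expand} and~\eqref{e.sync}. Symmetrically, $\Omega_i^+$ depends only on the columns after $(i-1)\ell$, and it has probability at most $\delta/4$ given the columns after $i\ell$. Fix such a $k$.

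Apply Lemma~\ref{l.mart} to the indicators of these events, with the appropriate signs, and using the reversed filtration for $\Omega_i^+$. Outside of an exponentially unlikely event, at least $\frac78\delta m$ of the events $\Omega_i$ occur, while at most $\frac38\delta m$ of the $\Omega_i^-$ and at most $\frac38\delta m$ of the $\Omega_i^+$ occur. So for some $i$ the event $\Omega_i$ occurs and neither of $\Omega_i^\pm$ does. For this $i$ we have $\alpha(\Lambda_{j_i},\Lambda'_{j_i})\ge\delta/2$, as required.

Now let $\rho<\delta/2$; for larger $\rho$ the estimate is trivial. Let $n'\le n$ be the largest integer with $\frac\delta2D^{-2n'}\ge\rho$. Condition on the first $n-n'$ columns, and apply the bound for~\eqref{e.crude} to the last $n'$ columns. We get $\Prob(\alpha(T_n\Lambda,\Lambda')<\rho)\le Ce^{-cn'}$. This is~\eqref{e.avoid} with $\beta=c/(2\log D)$.
\end{proof}

\section{Localization}\label{s.loc}

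Here we prove Theorem~\ref{t.loc}. Put $R=M+W+2$, so that the spectra of $H$ and of its restrictions lie in $[-R,R]$. We use Theorem~\ref{t.lagr} with $E_0=R+1$.

Let $I=[a,b]$ be an interval of $2n+1$ integers with center $o$, and let $H_I$ be the restriction of $H$ to $I\times\Gamma$. Denote by $G(i,j)$ the $W\times W$ blocks of $(H_I-E)^{-1}$. Put
\[
g_I(E)=\|G(a,o)\|+\|G(b,o)\|,
\]
with $g_I=\infty$ on the spectrum of $H_I$.

\begin{lemma}\label{l.green}
The following bounds hold uniformly in $|E|\le R+1$ and in the admissible law of the potential on $I$.
\begin{enumerate}
\item For some $\kappa,C>0$ we have $\Prob(g_I(E)>e^{-\kappa n})\le Ce^{-2\kappa n}$.
\item For every $\theta>0$, the event $\dist(E,\spec H_I)\le e^{-\theta n}$ is exponentially unlikely.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a-1\le j\le b$ consider the Lagrangian subspaces
\[
\Lambda_j^-=T_{(a-1,j]}\{(p,0):p\in\R^W\},\qquad\Lambda_j^+=T_{(j,b]}^{-1}\{(0,q):q\in\R^W\},
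\]
and let $\alpha_j=\alpha(\Lambda_j^-,\Lambda_j^+)$. The energy $E$ is an eigenvalue of $H_I$ exactly when $\alpha_j=0$. The two subspaces depend on disjoint intervals of columns, and one of these intervals is longer than $n$. Conditioning on the other one and using~\eqref{e.avoid}, we see that for every $\theta'>0$ the event $\min_j\alpha_j<e^{-\theta'n}$ is exponentially unlikely.

Let $E\notin\spec H_I$, let $j\in I$, and let $w\in\R^W$ be a unit vector. Put $\psi_i=G(i,j)w$ for $i\in I$, and $\psi_{a-1}=\psi_{b+1}=0$. The vectors $\Psi_i=(\psi_{i+1},\psi_i)$ satisfy $\Psi_i=A_i\Psi_{i-1}$ for $i\in I\setminus\{j\}$, and
\[
\Psi_j=A_j\Psi_{j-1}+(w,0),\qquad\Psi_j\in\Lambda_j^+,\quad A_j\Psi_{j-1}\in\Lambda_j^-.
\]
So each of the vectors $\Psi_j$ and $A_j\Psi_{j-1}$ has length at most $1/\alpha_j$. Therefore, for $i\ge j$,
\begin{equation}\label{e.green}
\|G(i,j)\|\le\frac1{\alpha_j\,\mm(T_{(j,i]}^{-1},\Lambda_i^+)},\qquad
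\|G(a,j)\|\le\frac1{\alpha_j\,\mm(T_{(a-1,j]},\Lambda_{a-1}^-)}.
\end{equation}

Take $j=o$, $i=b$ and $\theta'=\lambda/2$. By~\eqref{e.expand}, the event $g_I(E)>2e^{-\lambda n/2}$ is exponentially unlikely. This gives~(1) for a small $\kappa$.

For~(2), take $\theta'=\theta/3$. The event $\mm(T_{(j,i]}^{-1},\Lambda_i^+)<e^{-\theta'n}$ is empty unless $i-j\ge\theta'n/\log D$. In that case it is exponentially unlikely, by~\eqref{e.expand} applied conditionally on the columns after $i$. Now use~\eqref{e.green}, the symmetry of the resolvent, and the union bound over $i$ and $j$. Outside of an exponentially unlikely event we get $\|(H_I-E)^{-1}\|\le(2n+1)e^{2\theta'n}$, which is less than $e^{\theta n}$ for large~$n$.
\end{proof}

To pass from one energy to all energies we use the device of Elgart, Tautenhahn and Veseli\'c~\cite{ETV}. Lemma~\ref{l.cond} replaces the independence of the two boxes.

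\begin{proof}[Proof of Theorem~\ref{t.loc}]
Since $Q\le1$, we may assume that $n=\lfloor(|j-j'|-1)/2\rfloor$ is large. Let $I$ and $I'$ be the disjoint intervals of $2n+1$ integers centered at $j$ and $j'$. Put
\[
\Sigma_I=\{E\in[-R,R]:\ \dist(E,\spec H_I)\ge e^{-\kappa n/4}\}.
\]

By Lemma~\ref{l.green}(1), Fubini's theorem and the Markov inequality, outside of an exponentially unlikely event the set $\{E\in[-R-1,R+1]:g_I(E)>e^{-\kappa n}\}$ has Lebesgue measure less than $e^{-\kappa n}$. Then every $E\in\Sigma_I$ lies within $e^{-\kappa n}$ of some $E'$ with $g_I(E')\le e^{-\kappa n}$. By the resolvent identity, the resolvents of $H_I$ at $E$ and $E'$ differ in norm by at most $2e^{-\kappa n/2}$. Hence
\begin{equation}\label{e.allE}
g_I(E)\le5e^{-\kappa n/2}\qquad\text{for all }E\in\Sigma_I.
\end{equation}
The same holds for $I'$.

Next, condition on the potential in $I'$. The law of the potential in $I$ remains admissible, so Lemma~\ref{l.green}(2) with $\theta=\kappa/5$ applies at each of the $(2n+1)W$ eigenvalues of $H_{I'}$. Outside of an exponentially unlikely event, the spectra of $H_I$ and $H_{I'}$ are at distance more than $2e^{-\kappa n/4}$ from each other, and so
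\begin{equation}\label{e.cover}
\Sigma_I\cup\Sigma_{I'}=[-R,R].
\end{equation}

Assume~\eqref{e.allE} for both intervals, as well as~\eqref{e.cover}. Let $J$ be a finite interval that contains $I$, $I'$ and their neighbors. Let $\psi^s$ be an orthonormal basis of eigenfunctions of $H_J$, with eigenvalues $E_s$. Note that $\sum_s|\psi_i^s|^2=W$ for each $i\in J$. If $E_s\in\Sigma_I$, then
\[
\psi^s_j=-G(j,a)\psi^s_{a-1}-G(j,b)\psi^s_{b+1},
\]
where $G$ is the resolvent of $H_I$ at $E_s$. So~\eqref{e.allE} gives $\sum_{E_s\in\Sigma_I}|\psi_j^s|^2\le50We^{-\kappa n}$, and likewise for $I'$ and $j'$. By~\eqref{e.cover} and the Cauchy--Schwarz inequality, for $|f|\le1$,
\[
\|\Pi_jf(H_J)\Pi_{j'}\|\le\sum_s|\psi_j^s|\,|\psi_{j'}^s|\le15We^{-\kappa n/2}.
\]
For continuous $f$, the operators $f(H_J)$ converge strongly to $f(H)$ as $J\uparrow\Z$. The supremum that defines $Q$ can be taken over continuous $f$, by approximation in $L^2$ of the spectral measures; this also shows that $Q$ is measurable. Thus $Q(j,j')\le15We^{-\kappa n/2}$ outside of an exponentially unlikely event, and~\eqref{e.edl} follows.

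By~\eqref{e.edl}, almost surely $\sum_je^{c|j|/2}Q(j,j')<\infty$ for every $j'$. So the evolution of any vector supported in one column stays, uniformly in time, arbitrarily close to a finite-dimensional subspace. By the RAGE theorem (see~\cite{AW}), the spectrum is pure point. Finally, an eigenfunction that vanishes in the columns $0$ and $1$ is zero. Hence the eigenspace of an eigenvalue $E$ is spanned by the ranges of $\mathbf 1_{\{E\}}(H)\Pi_0$ and $\mathbf 1_{\{E\}}(H)\Pi_1$. Every eigenfunction therefore satisfies
\[
|\psi_j|\le C_\psi\big(Q(j,0)+Q(j,1)\big)=O(e^{-c|j|/2}).\qedhere
\]
\end{proof}

\appendix
\section{One-sided conditioning}\label{a.one}

The following examples show that it is not enough to impose our non-degeneracy conditions on the laws conditioned on the past.

\begin{example}
Let $C_0=\Id$, and let $C_1,C_2,\dots$ be independent and distributed according to the normalized Haar measure on a compact neighborhood $O$ of the identity in $\SL(d,\R)$. Put $A_n=C_nC_{n-1}^{-1}$. The conditional laws of $A_n$ given $A_1,\dots,A_{n-1}$ lie in a compact set that satisfies the assumptions of Theorem~\ref{t.gaps}, but the products $T_n$ are bounded.
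\end{example}

\begin{proof}
We have $T_n=C_n$. The conditional laws are the laws of $C_1g^{-1}$, $g\in O$. They are absolutely continuous, have uniformly bounded supports, and depend continuously on~$g$.
\end{proof}

The second example is a block factor with an exceptional energy, a phenomenon discussed in~\cite{DGK}.

\begin{example}
Let $W=1$, and let $u_n$, $n\in\Z$, be independent and uniformly distributed on $\{1,2\}$. Put $V_n=-(u_{n+1}+u_{n-1})/u_n$. Then $|V_n|\le4$, and
\[
\Var\big(V_n\mid(V_m)_{m<n}\big)\ge\tfrac1{16},\qquad\Var\big(V_n\mid(V_m)_{m>n}\big)\ge\tfrac1{16},
\]
but the bound on $\E Q$ in~\eqref{e.edl} fails for all $c,C>0$.
\end{example}

\begin{proof}
The values $(V_m)_{m<n}$ are functions of $(u_m)_{m\le n}$, and given the latter, $V_n$ has variance $1/(4u_n^2)\ge1/16$. The second inequality is symmetric.

Suppose that the bound on $\E Q$ holds. Let $\phi$ be equal to $u$ on $[-n,n]$ and to zero elsewhere. Since $Hu=0$, the vector $H\phi$ is supported at $\pm n$ and $\pm(n+1)$, and its entries are at most $2$ in absolute value. Put $\eta=e^{-cn/2}$, $\chi=\mathbf 1_{[-\eta,\eta]}$ and $f(E)=\eta(1-\chi(E))/E$, so that $|f|\le1$. The identity $\phi=\chi(H)\phi+\eta^{-1}f(H)H\phi$ gives
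\[
1\le\phi_0\le2\sqrt{2n+1}\,\|\chi(H)\delta_0\|+2\eta^{-1}\sum_{|j|\in\{n,n+1\}}Q(0,j).
\]
We have $\E\|\chi(H)\delta_0\|^2=N([-\eta,\eta])$, where $N$ is the density of states measure. By the Thouless formula (see~\cite{AW}), $\int\log|E|\,dN(E)\ge0$. So $\log|E|$ is $N$-integrable, and $N([-\eta,\eta])=o(1/|\log\eta|)=o(1/n)$. The expectation of the right-hand side thus tends to zero as $n\to\infty$, a contradiction.
\end{proof}

\end{document}
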